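\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Sparsest null vectors in unions of orthonormal bases and flocks of the quadratic cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparsest null vectors of a dictionary describe the first failures of unique sparse representation. For $q=2^r$ and $t\ge1$, Zhang and Ge constructed a union of $q+1$ orthonormal bases of $\R^{q^{2t}}$ with a null vector attaining the spark bound of Gribonval and Nielsen. In this paper, we determine all such null vectors, for all $q$ and $t$. Up to scaling, translation and modulation, each of them is given by a totally isotropic subspace of dimension $t-1$ and a flock of the quadratic cone in $\mathrm{PG}(3,q)$, and every flock occurs. We count these vectors in terms of the number of flocks, and we determine when two of them are related by a symmetry of the dictionary. The vector of Zhang and Ge comes from the linear flock, and it is the only one up to symmetry and scaling if and only if $q=2$ or $4$.
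\end{abstract}

\section{Introduction}
A signal has many expansions in a redundant system, and in compressed sensing one looks for the expansion with the fewest terms. Recall that a dictionary is a matrix $D$ whose columns, called atoms, are unit vectors spanning $\R^n$. We write $\|z\|_0$ for the number of nonzero entries of a vector $z$.
\begin{definition}
The mutual coherence $\mu(D)$ is the maximum of $|\langle d,d'\rangle|$ over distinct atoms $d,d'$. The spark $\eta(D)$ is the minimum of $\|z\|_0$ over $z\ne0$ with $Dz=0$. A vector attaining this minimum is a sparsest null vector.
\end{definition}
Two different representations $x,x'$ of one signal satisfy $\|x\|_0+\|x'\|_0\ge\eta(D)$ \cite{DE2003}. Equality holds exactly when $x$ and $x'$ have disjoint supports and $x-x'$ is a sparsest null vector. For a union of $q+1$ orthonormal bases, Gribonval and Nielsen \cite{GN2003} showed that
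\begin{align}\label{eqGN}
\eta(D)\ge\Big(1+\frac1q\Big)\frac1{\mu(D)}.
\end{align}
For $q=2^r$, Shen et al. \cite{SYSL2022} attained (\ref{eqGN}) in dimensions $q^2$ and $q^4$. Zhang and Ge \cite{ZG2024} then attained it in every dimension $q^{2t}$.

We describe their dictionary in terms of quadratic forms. Let $\chi(a)=(-1)^{\Tr_{q/2}(a)}$ for $a\in\F_q$, and regard $V=\F_{q^{2t}}$ as a vector space over $\F_q$. The quadratic form $Q_0(x)=\Tr_{q^t/q}(x^{q^t+1})$ has the nondegenerate alternating polar form
\[\beta(x,y)=Q_0(x+y)+Q_0(x)+Q_0(y)=\Tr_{q^{2t}/q}(xy^{q^t}).\]
For $a\in\F_q$, let $\cQ_a$ be the set of quadratic forms on $V$ with polar form $a\beta$, and let $\cQ=\bigcup_a\cQ_a$. In $\R^V$, put
\[B_\infty=\{e_x:x\in V\},\qquad B_a=\{u_f:f\in\cQ_a\},\qquad\text{where }u_f(x)=q^{-t}\chi(f(x)).\]
From now on $D$ is the union of these $q+1$ sets. This is the dictionary of \cite{ZG2024}; see (\ref{eqlabel}) below. It is proved there that each $B_i$ is an orthonormal basis, that atoms from different bases have inner product $\pm q^{-t}$, and that $\eta(D)=q^t+q^{t-1}$. Both \cite{SYSL2022} and \cite{ZG2024} compute the spark by exhibiting one null vector, which leads to the following problem.

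\begin{problem}\label{problem}
What are all the sparsest null vectors of $D$? Is the known one unique up to symmetry?
\end{problem}

For the spike and Fourier bases of a cyclic group, the analogous question was answered by Donoho and Stark \cite{DS1989}: the extremal signals are translates and modulations of indicators of subgroups. For equiangular tight frames, the dependent sets attaining the bound $1+1/\mu$ were studied by Fickus et al. \cite{FJKM2018}, and for frames arising from binary symplectic spaces by Fickus and Lake \cite{FL2023}. We know of no such classification for the dictionaries attaining (\ref{eqGN}) with $q>1$. The answer involves the following object from finite geometry.

\begin{definition}
Let $E$ be a two-dimensional vector space over $\F_q$. A $q$-clan on $E$ is a set $\cC$ of $q$ quadratic forms on $E$ such that the sum of any two distinct members is anisotropic, i.e., vanishes only at $0$. It is linear if $\cC=h_0+\F_qh_1$ for some forms $h_0,h_1$.
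\end{definition}

Apart from its vertex, the quadratic cone in $\mathrm{PG}(3,q)$ consists of the points $(x^2,xy,y^2,z)$ with $(x,y)\ne(0,0)$. A flock is a partition of these points into $q$ plane sections. The sections $z=h(x,y)$, $h\in\cC$, form a flock exactly when $\cC$ is a $q$-clan \cite{T1987}. Flocks give rise to generalized quadrangles, translation planes and hyperovals; see \cite{CP2007,COP2003,CPPR1996}. Let $N_q$ be the number of flocks of a fixed cone, which is the number of $q$-clans on $\F_q^2$.

Let $S\subseteq V$ be a subspace of dimension $t-1$ which is totally isotropic, i.e., $S\subseteq S^\perp$ with respect to $\beta$. Then $S^\perp/S$ has dimension two. We say that $f\in\cQ$ \emph{induces} a form $h$ on $S^\perp/S$ if $f(x)=h(x+S)$ for all $x\in S^\perp$. For a $q$-clan $\cC$ on $S^\perp/S$, let $z(S,\cC)$ be the coefficient vector of the linear combination
\begin{align}\label{eqrel}
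\sum_{h\in\cC}\ \sum_{f\text{ induces }h}u_f-\sum_{x\in S}e_x.
\end{align}
A \emph{symmetry} of $D$ is an orthogonal map of $\R^V$ which permutes the atoms up to sign. It acts on coefficient vectors by the corresponding signed permutation. Examples are
\[(T_v\varphi)(x)=\varphi(x+v)\quad(v\in V),\qquad (M_g\varphi)(x)=\chi(g(x))\varphi(x)\quad(g\in\cQ).\]
The maps $T_v$ are the translations, and the maps $M_g$ with $g\in\cQ_0$ are the modulations. Our main result answers the first part of Problem~\ref{problem}.

\begin{theorem}\label{thm1}
Let $r,t$ be positive integers and $q=2^r$. The sparsest null vectors of $D$ are exactly the vectors
\[\lambda\,T_vM_g\,z(S,\cC),\]
where $\lambda\in\R\setminus\{0\}$, $v\in V$, $g\in\cQ_0$, $S$ is a totally isotropic subspace of dimension $t-1$, and $\cC$ is a $q$-clan on $S^\perp/S$. The number of linearly dependent sets of $q^t+q^{t-1}$ atoms is
\[N_q\,q^{2t}\,\frac{q^t-1}{q-1}\prod_{i=2}^{t}(q^i+1).\]
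\end{theorem}

For $t=1$ the proof amounts to recognizing the classical trace criterion for $q$-clans. For $t\ge2$ the main step is to show that the support is, in each basis, a coset of one and the same $\F_q$-subspace.

For the second part we need two standard operations on $q$-clans \cite{CP2007,P1996}. If $\rho$ is a semilinear bijection with field automorphism $\sigma$ and $h$ is a quadratic form, write $h^\rho=\sigma^{-1}\circ h\circ\rho$. Two $q$-clans $\cC$ on $E$ and $\cC'$ on $E'$ are \emph{equivalent} if $\cC'=\{h_0+h^\rho:h\in\cC\}$ for some such $\rho:E'\to E$ and some quadratic form $h_0$ on $E'$. This corresponds to projective equivalence of the flocks. Next, let $\cC$ be a $q$-clan on $S^\perp/S$ with $0\in\cC$. For each $a\in\F_q$ it has exactly one member $h_a$ with polar form $a\beta$ (see Section~\ref{pre}). The \emph{flip} of $\cC$ is
\[\cC^*=\{0\}\cup\{a^{-2}h_a:a\ne0\}.\]

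\begin{theorem}\label{thm2}
Let $(S,\cC)$ and $(S',\cC')$ be as in Theorem~\ref{thm1}.
\begin{enumerate}
\item Some symmetry preserving $\pm B_\infty$ maps $z(S,\cC)$ to $z(S',\cC')$ if and only if $\cC$ and $\cC'$ are equivalent.
\item Some symmetry maps $z(S,\cC)$ to $z(S',\cC')$ if and only if $\cC'$ is obtained from $\cC$ by equivalences and flips.
\end{enumerate}
In particular, the number of sparsest null vectors up to symmetry and scaling does not depend on $t$.
\end{theorem}

\begin{corollary}\label{coro}
A symmetry maps $z(S,\cC)$ to the null vector of \cite{ZG2024} if and only if $\cC$ is linear. That vector is the only sparsest null vector up to symmetry and scaling if and only if $q\in\{2,4\}$.
\end{corollary}

We do not classify the flocks themselves. The theorems show that Problem~\ref{problem} is the same problem for every $t$, so results on flocks carry over. For example, when $q=64$ there are exactly three flocks up to equivalence, namely the linear, Subiaco and Adelaide flocks \cite{MPS2022}. Hence part 1 of Theorem~\ref{thm2} gives exactly three classes in each dimension $64^{2t}$. The operations in part 2 are those which recoordinatize the generalized quadrangle of a $q$-clan \cite{CP2007,P1996}, although we will not use this fact.

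Section~\ref{pre} collects facts on quadratic forms and symmetries. Theorem~\ref{thm1} is proved in Section~\ref{proof1}, and Theorem~\ref{thm2} and Corollary~\ref{coro} in Section~\ref{proof2}.

\section{Preliminaries}\label{pre}
Throughout, $k=q^{t-1}$, and subspaces of $V$ are $\F_q$-subspaces. Every $a\in\F_q$ has a unique square root, and $\chi(a^2)=\chi(a)$. For a subspace $U$, the sum $\sum_{x\in U}\chi(\beta(b,x))$ equals $|U|$ if $b\in U^\perp$ and $0$ otherwise.

A quadratic form with zero polar form is the square of a linear form. Hence, for any fixed $Q\in\cQ_1$, we have $\cQ_a=\{aQ+\beta(b,\cdot)^2:b\in V\}$, and $B_a$ consists of the vectors
\begin{align}\label{eqlabel}
u_{a,b}(x)=q^{-t}\chi(aQ(x)+\beta(b,x)),\qquad b\in V.
\end{align}
For $Q=Q_0$ these are the atoms of \cite{ZG2024}, with $b$ replaced by $b^{q^t}$. We call $b$ the \emph{label} of $\pm u_{a,b}$ and of $\pm e_b$.

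\begin{lemma}\label{lembinary}
Let $h(x,y)=\alpha x^2+axy+\gamma y^2$. Then $h$ is anisotropic if and only if $a\ne0$ and $\chi(\alpha\gamma/a^2)=-1$. If $a\ne0$, then $\sum_{x,y\in\F_q}\chi(h(x,y))=q\chi(\alpha\gamma/a^2)$.
\end{lemma}
\begin{proof}
If $a=0$ or $\alpha=0$, then $h$ has a nontrivial zero. Otherwise the first statement follows from the fact that $X^2+X+c$ has a root in $\F_q$ if and only if $\chi(c)=1$ \cite[Corollary 3.79]{LN1997}. For the second, write $\chi(h(x,y))=\chi(x(\sqrt\alpha+ay))\chi(\gamma y^2)$ and sum over $x$ first.
\end{proof}

In particular, the members of a $q$-clan have distinct polar forms, so each of the $q$ alternating forms on $E$ occurs once.

\begin{lemma}\label{lemclan}
Let $\cC$ be a set of $q$ quadratic forms on $E$ with distinct polar forms. Then $\cC$ is a $q$-clan if and only if $\sum_{h\in\cC}\chi(h(x))=0$ for all nonzero $x\in E$.
\end{lemma}
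\begin{proof}
By Lemma~\ref{lembinary},
\[\sum_{x\in E}\Big(\sum_{h\in\cC}\chi(h(x))\Big)^2=q^3+\sum_{h\ne h'}\sum_{x\in E}\chi((h+h')(x))\ge q^3-q(q-1)q=q^2,\]
with equality if and only if $\cC$ is a $q$-clan. The term $x=0$ on the left equals $q^2$.
\end{proof}

Let $S$ be totally isotropic of dimension $t-1$. Extending a basis of $S$ to a symplectic basis, we obtain coordinates in which $\beta$ is the polar form of $Q(x)=\sum_{i=1}^tx_{2i-1}x_{2i}$ and
\[S^\perp=\{x:x_4=x_6=\dots=x_{2t}=0\},\qquad S=\{x\in S^\perp:x_1=x_2=0\}.\]
We say that these coordinates and this $Q$ are \emph{adapted} to $S$.

\begin{lemma}\label{leminduce}
In coordinates adapted to $S$, let $h=\alpha x_1^2+ax_1x_2+\gamma x_2^2$ be a form on $S^\perp/S$, and put $b_h=(\sqrt\gamma,\sqrt\alpha,0,\dots,0)$. The forms in $\cQ$ inducing $h$ are the $k$ forms $aQ+\beta(b,\cdot)^2$ with $b\in b_h+S$. Moreover,
\[\sum_{f\text{ induces }h}u_f(x)=\begin{cases}q^{-1}\chi(h(x+S)),&\text{if }x\in S^\perp;\\0,&\text{otherwise.}\end{cases}\]
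\end{lemma}
\begin{proof}
On $S^\perp$ the form $a'Q+\beta(b,\cdot)^2$ equals $a'x_1x_2+\beta(b,x)^2$. This is $h$ if and only if $a'=a$ and $b+b_h\in(S^\perp)^\perp=S$. Now sum (\ref{eqlabel}) over $b\in b_h+S$.
\end{proof}

We also need some symmetries. They belong to the real Clifford group, whose action on bases of this kind is studied in \cite{CCKS1997}. A \emph{semisimilarity} is a $\sigma$-semilinear bijection $\pi$ of $V$ such that $\beta(\pi x,\pi y)=\kappa\,\sigma(\beta(x,y))$ for a constant $\kappa\ne0$. Put
\[A_\pi\varphi=\varphi\circ\pi,\qquad(\Phi\varphi)(y)=q^{-t}\sum_{x\in V}\chi(\beta(x,y))\varphi(x).\]

\begin{lemma}\label{lemsym}
The maps $T_v$, $M_g$ and $A_\pi$ are symmetries preserving $\pm B_\infty$. For $f\in\cQ_a$,
\[T_vu_f=\chi(f(v))\,u_{f+a^2\beta(v,\cdot)^2},\qquad M_gu_f=u_{f+g},\qquad A_\pi u_f=u_{f^\pi}.\]
The map $\Phi$ is a symmetry with $\Phi^2=I$ and $\Phi T_v\Phi=M_{\beta(v,\cdot)^2}$. For an adapted $Q$,
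\[\Phi e_b=u_{0,b},\qquad\Phi u_{0,b}=e_b,\qquad\Phi u_{a,b}=\chi(Q(b)/a)\,u_{1/a,\,b/a}\quad(a\ne0).\]
\end{lemma}
\begin{proof}
All statements except the last formula follow directly from the definitions. For $a\ne0$ we have $aQ(x)+\beta(c,x)=aQ(x+c/a)+Q(c)/a$, and $\sum_x\chi(aQ(x))=q^t$ by Lemma~\ref{lembinary}. Taking $c=b+y$ gives
\[(\Phi u_{a,b})(y)=q^{-t}\chi(Q(b+y)/a)=\chi(Q(b)/a)\,u_{1/a,\,b/a}(y).\qedhere\]
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{proof1}
We begin with the construction.

\begin{lemma}\label{lemconstr}
Each $z(S,\cC)$ is a sparsest null vector.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lemclan} and \ref{leminduce}, the double sum in (\ref{eqrel}) is the indicator function of $S$. So (\ref{eqrel}) is zero. It involves $qk+k=\eta(D)$ atoms.
\end{proof}

For the converse, we first record the equality conditions in the argument of Gribonval and Nielsen \cite{GN2003}. The indices $i,j$ range over $\F_q\cup\{\infty\}$.

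\begin{lemma}\label{lemequal}
Let $z$ be a sparsest null vector, scaled so that $\|z\|_1=(q+1)k$. Then its nonzero entries are $\pm1$, and $k$ of them belong to each basis. If $d,d'$ are atoms of its support from different bases, then $\langle z_dd,z_{d'}d'\rangle=-\frac1{qk}$.
\end{lemma}
\begin{proof}
Let $k_i$ and $L_i$ be the support size and the $\ell_1$-norm of the part of $z$ in $B_i$, and let $L=\sum_iL_i$. Since $B_i$ is independent, $L_i<L$. For $d\in B_i$, the equation $\langle d,Dz\rangle=0$ gives
\begin{align}\label{eqtri}
z_d=-\sum_{d'\notin B_i}z_{d'}\langle d,d'\rangle,\qquad\text{hence}\qquad|z_d|\le\frac{L-L_i}{qk}.
\end{align}
Thus $L_i\le k_i(L-L_i)/(qk)$. Since $s\mapsto s/(L-s)$ is strictly convex on $[0,L)$,
\[\frac{q+1}q=\sum_i\frac{k_i}{qk}\ge\sum_i\frac{L_i}{L-L_i}\ge\frac{q+1}q,\]
and equality forces $L_i=k_i=k$ for all $i$. Now (\ref{eqtri}) gives $|z_d|\le1$, so $|z_d|=1$ on the support. For such $d$ the sum in (\ref{eqtri}) has $qk$ nonzero terms of absolute value $1/(qk)$. Therefore each of them equals $-z_d/(qk)$.
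\end{proof}

Fix such a vector $z$, and fix any $Q\in\cQ_1$ to define labels. Let $R_i=\{z_dd:d\in B_i,\ z_d\ne0\}$ and $R=\bigcup_iR_i$. Then
\begin{align}\label{eqR}
|R_i|=k,\qquad\sum_{d\in R}d=0,\qquad\langle d,d'\rangle=-\frac1{qk}\quad(d\in R_i,\ d'\in R_j,\ i\ne j).
\end{align}
Let $X_i\subseteq V$ be the set of labels of $R_i$.

To study the sets $X_i$, we attach a configuration of lines in the affine plane $\F_q^2$ to each one-dimensional subspace $P=\F_qw$ of $V$. For $p=(\xi,\zeta)\in\F_q^2$, let $H_\xi=\{x:\beta(w,x)=\xi\}$ and
\[(\Pi_p\varphi)(x)=\begin{cases}q^{-1}\sum_{\alpha\in\F_q}\chi(\alpha\zeta)\varphi(x+\alpha w),&\text{if }x\in H_\xi;\\0,&\text{otherwise.}\end{cases}\]
Since $\beta(w,w)=0$, the set $H_\xi$ is a union of cosets of $P$. So $\Pi_p$ is the orthogonal projection onto the functions that are supported on $H_\xi$ and satisfy $\varphi(x+\alpha w)=\chi(\alpha\zeta)\varphi(x)$, and $\sum_p\Pi_p=I$. Define the lines
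\[\ell(\pm e_x)=\{(\xi,\zeta):\xi=\beta(w,x)\},\qquad\ell(\pm u_f)=\{(\xi,\zeta):\zeta=a\xi+\sqrt{f(w)}\}\quad(f\in\cQ_a).\]
The $q+1$ bases correspond to the $q+1$ parallel classes. If $u_f=u_{a,b}$, then $\sqrt{f(w)}=\sqrt{aQ(w)}+\beta(b,w)$. Hence two atoms of one basis, with labels $b,b'$, have the same line if and only if $\beta(b+b',w)=0$.

\begin{lemma}\label{lemproj}
Let $d\in\pm B_i$, $d'\in\pm B_j$ and $p\in\F_q^2$.
\begin{enumerate}
\item If $p\in\ell(d)$, then $\|\Pi_pd\|^2=1/q$. Otherwise $\Pi_pd=0$.
\item Let $i\ne j$. Then $\langle\Pi_pd,d'\rangle=\langle d,d'\rangle$ if $p$ is the common point of $\ell(d)$ and $\ell(d')$, and $\langle\Pi_pd,d'\rangle=0$ otherwise.
\item Let $i=j$. If the labels of $d$ and $d'$ are congruent modulo $P$, then $\ell(d')=\ell(d)$ and $\Pi_pd'=\pm\Pi_pd$. Otherwise $\langle\Pi_pd,d'\rangle=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p=(\xi,\zeta)$. For $f\in\cQ_a$ and $x\in H_\xi$,
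\[u_f(x+\alpha w)=u_f(x)\chi(\alpha a\xi+\alpha^2f(w))=u_f(x)\chi\big(\alpha(a\xi+\sqrt{f(w)})\big).\]
So $\Pi_pu_f$ is $u_f$ times the indicator of $H_\xi$ if $p\in\ell(u_f)$, and is zero otherwise. Also, $\Pi_pe_x=q^{-1}\sum_\alpha\chi(\alpha\zeta)e_{x+\alpha w}$ if $p\in\ell(e_x)$, and $\Pi_pe_x=0$ otherwise. This proves part 1. Part 2 follows, since $\langle\Pi_pd,d'\rangle=\langle\Pi_pd,\Pi_pd'\rangle$ and these numbers sum to $\langle d,d'\rangle$.

For part 3 we may assume $p\in\ell(d)$. The descriptions above give
\[\Pi_pu_{a,b+\alpha w}=\chi(\alpha\xi)\Pi_pu_{a,b},\qquad\Pi_pe_{b+\alpha w}=\chi(\alpha\zeta)\Pi_pe_b.\]
If $b+b'\notin P$, then $\Pi_pe_b$ vanishes at $b'$. In this case also $\sum_{x\in H_\xi}\chi(\beta(b+b',x))=0$, because $H_\xi$ is a coset of $P^\perp$. Hence $\langle\Pi_pu_{a,b},u_{a,b'}\rangle=0$.
\end{proof}

Let $\cL_P$ be the set of distinct lines $\ell(d)$, $d\in R$. The next lemma shows that this configuration is regular.

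\begin{lemma}\label{lemregular}
There are positive integers $c_P$ and $s_P$, independent of $i$, with the following properties.
\begin{enumerate}
\item Every coset of $P$ contains $0$ or $c_P$ elements of $X_i$.
\item The members of $R_i$ give $s_P$ distinct lines, each of them $k/s_P$ times.
\item A point on at least two lines of $\cL_P$ is on exactly $c_Ps_P+1$ of them.
\item If $c_P=1$, then no point is on exactly one line of $\cL_P$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d\in R_i$, let $K(d)$ be the set of members of $R_i$ whose label is congruent to that of $d$ modulo $P$, and let $c(d)=|K(d)|$. Let $m(d)$ be the number of $d'\in R_i$ with $\ell(d')=\ell(d)$. Note that $1\le m(d)\le k$.

Let $p\in\ell(d)$, and let $\nu$ be the number of $d''\in R\setminus R_i$ with $p\in\ell(d'')$. For $d'\in K(d)$, write $\Pi_pd'=\varepsilon(d')\Pi_pd$ with $\varepsilon(d')=\pm1$. By (\ref{eqR}) and Lemma~\ref{lemproj},
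\begin{align}\label{eqlocal}
0=\sum_{d'\in R}\langle\Pi_pd,d'\rangle=\frac1q\sum_{d'\in K(d)}\varepsilon(d')-\frac{\nu}{qk}.
\end{align}
Now take any $d''\in R\setminus R_i$, and let $p$ be the common point of $\ell(d)$ and $\ell(d'')$. For $d'\in K(d)$,
\[-\frac1{qk}=\langle\Pi_pd',d''\rangle=\varepsilon(d')\langle\Pi_pd,d''\rangle=-\frac{\varepsilon(d')}{qk}.\]
So all the signs are $+1$, and (\ref{eqlocal}) gives $\nu=kc(d)$. The number of members of $R$ whose line contains $p$ is therefore $kc(d)+m(d)$. Exchanging the roles of $d$ and $d''$, we obtain
\[kc(d)+m(d)=kc(d'')+m(d'').\]
Both $m(d)$ and $m(d'')$ lie in $\{1,\dots,k\}$, so $m(d)=m(d'')$ and $c(d)=c(d'')$. This holds for any two members of $R$ from different bases, so $c$ and $m$ are constant on $R$.

Put $c_P=c$ and $s_P=k/m$. Parts 1 and 2 follow. The number of distinct lines through $p$ is $(kc+m)/m=c_Ps_P+1$, which is part 3. If $c_P=1$, then (\ref{eqlocal}) gives $\nu=k>0$ at every point of $\ell(d)$, which is part 4.
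\end{proof}

When $c_P=1$, the lines of $\cL_P$ and the line at infinity form the dual of a maximal arc. We next use the classical divisibility argument for such arcs \cite[Chapter 12]{H1998}. For $t=1$ the configurations $\cL_P$ correspond to the herd of ovals associated with a flock in \cite{CPPR1996}.

\begin{lemma}\label{lemarc}
We have $c_Ps_P\le q$. If $c_P=1$, then $s_P=1$ or $s_P=q$.
\end{lemma}
\begin{proof}
A point of the plane is on $q+1$ lines, so the inequality follows from part 3 of Lemma~\ref{lemregular}. Suppose that $c_P=1$ and $s=s_P<q$. Then some line $\ell$ of the plane is not in $\cL_P$. It meets exactly $qs$ lines of $\cL_P$, and each of its points is on $0$ or $s+1$ of them. Thus $s+1$ divides $qs$, and hence divides $q$. On the other hand, $s$ divides $k$. So $s$ and $s+1$ are both powers of $2$, and $s=1$.
\end{proof}

We now combine the information from all the subspaces $P$.

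\begin{lemma}\label{lemcoset}
There is a totally isotropic subspace $S$ of dimension $t-1$ such that every $X_i$ is a coset of $S$.
\end{lemma}
\begin{proof}
Let $S_i$ be the $\F_q$-span of $\{b+b':b,b'\in X_i\}$. All members of $R_i$ have the same line if and only if $P\subseteq S_i^\perp$. Since $s_P$ does not depend on $i$, neither does $S_i$. Call this subspace $S$. Then
\begin{align}\label{eqsone}
s_P=1\iff P\subseteq S^\perp.
\end{align}
Each $X_i$ lies in a coset of $S$ and has $q^{t-1}$ elements, so $\dim S\ge t-1$.

Fix $x\in X_\infty$. Every other element of $X_\infty$ lies in $x+P$ for exactly one $P$. Hence $\sum_P(c_P-1)=k-1$. By Lemma~\ref{lemarc}, at most $k-1$ subspaces $P$ satisfy $1<s_P<q$.

Let $F(y)=k^{-1}\sum_{x\in X_\infty}\chi(\beta(x,y))$. Then $F(0)=1$ and $\sum_{y\in V}F(y)^2=q^{2t}/k=q^{t+1}$. For $P=\F_qw$, part 2 of Lemma~\ref{lemregular} gives
\[\sum_{y\in P}F(y)^2=\frac q{k^2}\,\big|\{(x,x')\in X_\infty^2:\beta(x+x',w)=0\}\big|=\frac q{s_P}.\]
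Therefore
\[\sum_P\Big(\frac q{s_P}-1\Big)=q^{t+1}-1.\]
By (\ref{eqsone}), the terms with $s_P=1$ add up to $|S^\perp|-1$. The terms with $s_P=q$ vanish. There are at most $k-1$ other terms, each at most $q/2-1$. Hence
\[|S^\perp|\ge q^{t+1}-(k-1)\Big(\frac q2-1\Big)>q^{t+1}-\frac{q^t}2>q^t.\]
So $\dim S^\perp\ge t+1$. It follows that $\dim S=t-1$ and that each $X_i$ is a full coset of $S$.

Finally, if $P\subseteq S$, then $c_P=q$. Lemma~\ref{lemarc} gives $s_P=1$, and so $P\subseteq S^\perp$ by (\ref{eqsone}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The listed vectors are sparsest null vectors by Lemmas~\ref{lemsym} and \ref{lemconstr}.

For each $S$, fix a set $\mathcal V_S$ of representatives of $V/S$. Fix also a set $\mathcal G_S$ of representatives of $\cQ_0$ modulo the forms vanishing on $S$. Then $|\mathcal V_S|=q^{t+1}$ and $|\mathcal G_S|=q^{t-1}$. Each additive character of $S$ equals $\chi\circ g$ for exactly one $g\in\mathcal G_S$.

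Let $z$ be a sparsest null vector, with $R$ and $S$ as above. We have $X_\infty=v+S$ for a unique $v\in\mathcal V_S$. Translations and modulations only translate the sets $X_i$, so these remain cosets of $S$ in the following steps. After applying $\pm T_v$, we may assume that
\[R_\infty=\{-\varepsilon(x)e_x:x\in S\},\qquad\varepsilon(x)=\pm1,\quad\varepsilon(0)=1.\]
By (\ref{eqR}), each $d\in R\setminus R_\infty$ satisfies $d(x)=q^{-t}\varepsilon(x)$ for $x\in S$. Taking $x=0$ shows that $d=+u_f$ for some $f\in\cQ$, and then $\chi\circ f=\varepsilon$ on $S$. Since $S$ is totally isotropic, $f$ is additive on $S$. So $\varepsilon$ is a character, and $\varepsilon=\chi\circ g$ for a unique $g\in\mathcal G_S$.

After applying $M_g$, we have $\varepsilon=1$. For $u_f\in R$, the restriction of $f$ to $S$ is the square of a linear form and $\chi\circ f=1$ there. Hence $f$ vanishes on $S$, and so it induces a form on $S^\perp/S$. As $X_a$ is a coset of $S$, all members of $R_a$ induce the same form $h_a$, which has polar form $a\beta$. By Lemma~\ref{leminduce}, $R_a$ consists of all $u_f$ with $f$ inducing $h_a$. The same lemma turns $\sum_{d\in R}d=0$ into
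\[\sum_{a\in\F_q}\chi(h_a(x))=0\qquad\text{for all nonzero }x\in S^\perp/S.\]
By Lemma~\ref{lemclan}, $\cC=\{h_a:a\in\F_q\}$ is a $q$-clan. Since $T_v$ and $M_g$ are their own inverses, the original vector is a multiple of $T_vM_gz(S,\cC)$.

A dependent set of $\eta(D)$ atoms supports only one null vector up to scaling, since otherwise it would support a sparser one. Moreover, a nonzero multiple of $T_vM_gz(S,\cC)$ with $v\in\mathcal V_S$ and $g\in\mathcal G_S$ determines its parameters. Its support in $B_\infty$ gives $S$ and $v$, its signs there give $g$, and its remaining atoms then give $\cC$. So each $S$ accounts for exactly $q^{t+1}q^{t-1}N_q$ dependent sets. The number of totally isotropic subspaces of dimension $t-1$ is
\[\prod_{j=0}^{t-2}\frac{q^{2t-j}-q^j}{q^{t-1}-q^j}=\frac{q^t-1}{q-1}\prod_{i=2}^t(q^i+1),\]
and the formula follows.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{proof2}
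We first show that the maps of Lemma~\ref{lemsym}, together with $-I$, generate all symmetries.

\begin{lemma}\label{lemgroup}
The symmetries preserving $\pm B_\infty$ are the maps $\pm M_gA_\pi T_v$, where $g\in\cQ$, $v\in V$ and $\pi$ is a semisimilarity. Every other symmetry equals $G_1\Phi G_2$ for some symmetries $G_1,G_2$ preserving $\pm B_\infty$.
\end{lemma}
\begin{proof}
Two distinct atoms are orthogonal exactly when they lie in the same basis. So a symmetry $G$ permutes the sets $\pm B_i$. If it maps $\pm B_\infty$ to $\pm B_a$ with $a\in\F_q$, then $G_2=\Phi M_{aQ}G$ preserves $\pm B_\infty$, and $G=M_{aQ}\Phi G_2$.

Suppose that $G$ preserves $\pm B_\infty$. Then $(G\varphi)(x)=\varepsilon(x)\varphi(\pi(x)+v)$, where $\varepsilon(x)=\pm1$ and $\pi$ is a permutation of $V$ fixing $0$. The image of the constant atom is an atom up to sign, so $\varepsilon=\pm\chi\circ g$ for some $g\in\cQ$. Hence $\varphi\mapsto\varphi\circ\pi$ is itself a symmetry, and it remains to show that $\pi$ is a semisimilarity.

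This symmetry fixes the constant atom and preserves values at $0$. Thus it maps each $B_a$ onto some $B_{\tau(a)}$, where $\tau$ is a permutation of $\F_q$ with $\tau(0)=0$. In particular, the composition of any additive character of $V$ with $\pi$ is a character. So $\pi$ is additive. For $f\in\cQ_a$ we have $\chi\circ f\circ\pi=\chi\circ f'$ with $f'\in\cQ_{\tau(a)}$. Multiplying the values at $x$, $y$ and $x+y$ gives
\[\chi(a\beta(\pi x,\pi y))=\chi(\tau(a)\beta(x,y))\qquad\text{for all }a\in\F_q.\]
Hence $\beta(\pi x,\pi y)=0$ if and only if $\beta(x,y)=0$. It follows that $\pi$ maps $\F_qx=(x^\perp)^\perp$ onto $\F_q\pi(x)$.

For $x\ne0$, write $\pi(\alpha x)=\sigma_x(\alpha)\pi(x)$. For independent $x,y$, additivity gives $\sigma_x=\sigma_{x+y}=\sigma_y$. Since $\dim V\ge2$, all $\sigma_x$ are equal to one map $\sigma$, which is then a field automorphism. The form $\sigma^{-1}(\beta(\pi x,\pi y))$ is bilinear and has the same orthogonal pairs as $\beta$. It is therefore a multiple of $\beta$.
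\end{proof}

Next we show that the Fourier transform acts as the flip.

\begin{lemma}\label{lemflip}
If $0\in\cC$, then $\cC^*$ is a $q$-clan and $\Phi z(S,\cC)=-z(S,\cC^*)$.
\end{lemma}
\begin{proof}
Use coordinates adapted to $S$. The part of (\ref{eqrel}) in $B_0\cup B_\infty$ is $\sum_{b\in S}(u_{0,b}-e_b)$, and $\Phi$ changes its sign. For $a\ne0$, the member $h_a=\alpha x_1^2+ax_1x_2+\gamma x_2^2$ of $\cC$ is anisotropic, since $0\in\cC$. Let $f=aQ+\beta(b,\cdot)^2$ induce $h_a$. Then $Q(b)=\sqrt{\alpha\gamma}$ by Lemma~\ref{leminduce}, so $\chi(Q(b)/a)=-1$ by Lemma~\ref{lembinary}. Lemma~\ref{lemsym} now gives
\[\Phi u_f=-u_{1/a,\,b/a}=-u_{a^{-2}f}.\]
As $f$ runs through the forms inducing $h_a$, the form $a^{-2}f$ runs through those inducing $a^{-2}h_a$. So $\Phi$ maps the combination (\ref{eqrel}) for $\cC$, term by term, to the negative of the combination for $\cC^*$. The latter is thus zero, and $\cC^*$ is a $q$-clan by Lemmas~\ref{lemclan} and \ref{leminduce}.
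\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Since $-I$ is a symmetry, we may ignore overall signs.

1) Suppose that $G=M_gA_\pi T_v$ maps $z(S,\cC)$ to $\pm z(S',\cC')$. Comparing the supports in $B_\infty$ gives $\pi^{-1}(v+S)=S'$. So $v\in S$ and $\pi(S')=S$, and $\pi$ induces a semilinear bijection $\rho:S'^\perp/S'\to S^\perp/S$. If $f\in\cQ_a$ induces $h\in\cC$, then
\[Gu_f=\pm u_{f'},\qquad f'=g+(f+a^2\beta(v,\cdot)^2)^\pi.\]
Here $f'$ induces a member of $\cC'$, and $f'+g$ induces $h^\rho$. Hence $g$ induces a form $h_0$, and $\cC'=\{h_0+h^\rho:h\in\cC\}$.

Conversely, suppose that $\cC'=\{h_0+h^\rho:h\in\cC\}$. Use coordinates adapted to $S'$ on the source and to $S$ on the target. Then $\rho(x_1,x_2)=(\sigma(x_1),\sigma(x_2))L$ for some $L\in\mathrm{GL}(2,q)$. Extend $\rho$ by
\[(x_{2i-1},x_{2i})\mapsto(\sigma(x_{2i-1}),\det(L)\sigma(x_{2i})),\qquad2\le i\le t.\]
This is a semisimilarity $\pi$ with $\pi(S')=S$. By Lemma~\ref{leminduce}, some $g\in\cQ$ induces $h_0$. Then $M_gA_\pi z(S,\cC)=z(S',\cC')$.

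2) Equivalences and flips are realized by symmetries, by part 1 and Lemma~\ref{lemflip}. For the converse, part 1 and Lemma~\ref{lemgroup} leave only the case $G_1\Phi G_2z(S,\cC)=z(S',\cC')$. By Theorem~\ref{thm1},
\[G_2z(S,\cC)=\pm T_vM_gz(S_1,\cC_1)\]
for some $S_1$, $\cC_1$, $v$ and $g\in\cQ_0$. The member $h_0$ of $\cC_1$ with zero polar form is induced by some $g_0\in\cQ_0$. Replacing $g$ by $g+g_0$ and $\cC_1$ by $h_0+\cC_1$, we may assume that $0\in\cC_1$. By part 1, $\cC$ and $\cC_1$ are equivalent. The symmetry $G_3=\Phi T_vM_g\Phi$ preserves $\pm B_\infty$ by Lemma~\ref{lemsym}, and Lemma~\ref{lemflip} gives
\[z(S',\cC')=\pm G_1G_3z(S_1,\cC_1^*).\]
By part 1 again, $\cC_1^*$ and $\cC'$ are equivalent.

The last statement follows from Theorem~\ref{thm1}, since all the spaces $(S^\perp/S,\beta)$ are isometric symplectic planes, whatever the value of $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro}]
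Let $S_0=\{x\in\F_{q^t}:\Tr_{q^t/q}(x)=0\}$. This subspace has dimension $t-1$, and $Q_0$ vanishes on it. So it is totally isotropic, and $Q_0$ induces a form $h$ on $S_0^\perp/S_0$. With $Q=Q_0$, the relation found in \cite{ZG2024} reads
\[\sum_{a\in\F_q}\sum_{b\in S_0}u_{a,b}-\sum_{x\in S_0}e_x=0.\]
Its coefficient vector is $z(S_0,\F_qh)$. Any two linear $q$-clans are equivalent, because all anisotropic binary quadratic forms over $\F_q$ are isometric. Equivalences preserve linearity, and a linear $q$-clan containing $0$ is its own flip. The first statement now follows from Theorem~\ref{thm2}.

For $q\in\{2,4\}$ every flock of the quadratic cone is linear \cite{T1987}. For $q\ge16$ the Subiaco flock is not linear \cite{CPPR1996}. For $q=8$, and for every odd $r\ge3$, we can use the Fisher--Thas--Walker $q$-clan
\[\{cx^2+c^2xy+c^3y^2:c\in\F_q\}\]
(see \cite{CP2007}). It contains $0$ and its nonzero members are not proportional, so it is not linear. It is a $q$-clan by Lemma~\ref{lembinary}, since for $c\ne c'$ and $s=c/(c+c')$,
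\[\chi\Big(\frac{(c+c')(c^3+c'^3)}{(c+c')^4}\Big)=\chi(1+s+s^2)=\chi(1)=-1.\qedhere\]
\end{proof}

\end{document}
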